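# The Geometry of Dependent Tasks: Instance-Optimal Rates for Shared Subspace Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharp rates for learning a shared subspace of $\mathbb R^d$ are known when the tasks are independent. In many applications, however, all $T$ tasks are measured on the same $n$ inputs, and their noise is correlated in an unknown way. For the Gaussian linear model we determine the optimal error for every task collection, every noise covariance and every $T$, whenever that error is below the single-task rate $\sqrt{d/n}$. Up to universal constants in the error and in $n$, it equals $\sqrt{d/n}$ times the error with which a population ridge regression recovers the shared features from the labels. The ridge penalty is an explicit function of the noise spectrum. A tuning-free estimator made of two singular value decompositions attains this rate, and its guarantee extends to unknown nonlinear links under a fourth-moment condition. As a consequence, one latent noise factor changes the minimax dependence on the number of tasks from $T^{-1/2}$ to $T^{-1/4}$, and weak correlation can be far more harmful than strong correlation.

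## 1 Introduction

Multitask learning pools related prediction problems in order to find a representation that serves all of them. When the representation is a $k$-dimensional subspace $\mathcal V\subset\mathbb R^d$ and the tasks are independent, Cai, Chakraborty and Kpotufe (2026) showed that the minimax error, in the regimes they consider, is of order

$$
\mathcal R_\star=\left[\sqrt{\frac{d}{nT\lambda}}+\sqrt{\frac{d}{n^2T\lambda^2}}\right]\wedge1 .\tag{1}
$$

Here each of $T$ tasks has $n$ samples, and $\lambda$ is the smallest nonzero eigenvalue of the task covariance.

Independence fails in many of the applications that motivate this theory. One image receives many annotations, one cell line is exposed to many drugs, and many assets are priced on the same day. The tasks then share their inputs and are affected by the same unobserved disturbances. There may be far more tasks than samples, so the noise covariance cannot be estimated. Cai et al. leave open whether dependence only lowers the effective number of tasks or changes the form of the rate. We therefore ask:

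> *How do the task geometry and an unknown dependence between tasks jointly determine the rate for estimating $\mathcal V$?*

We answer this question one instance at a time, and we find that the form of the rate does change.

### 1.1 Problem Formulation

We observe $n$ i.i.d. copies of a pair $(x,y)$. The input is $x\sim N(0,I_d)$, and $y\in\mathbb R^T$ holds one square-integrable label for each task. Let $V\in\mathbb R^{d\times k}$ be an orthonormal basis of $\mathcal V$, with $k<d$. We assume that

$$
y\ \text{ is independent of }\ x\ \text{ given }\ z:=V^\top x .\tag{2}
$$

This allows task-specific links and any dependence between the labels. Put

$$
A=\mathbb E[yz^\top]\in\mathbb R^{T\times k},\qquad \xi=y-Az,\qquad \Omega=\mathbb E[\xi\xi^\top].
$$

The *Gaussian linear model* $\mathbb P_{V,A,\Omega}$ is the case in which $\xi\sim N(0,\Omega)$ is independent of $x$. Its task vectors $\beta_t$ are the columns of $VA^\top$, and $\lambda=\lambda_{\min}(A^\top A/T)$. Neither $A$ nor $\Omega$ is known. The loss is $\sin_\Theta(\widehat{\mathcal V},\mathcal V)=\|\Pi_{\widehat{\mathcal V}}-\Pi_{\mathcal V}\|$.

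We focus on shared inputs because they transmit noise correlation to the taskwise estimates. With independent inputs, the least-squares errors of different tasks are independent given the noise. We work with $n\gtrsim d$, since the labels say nothing about how $\mathcal V$ is oriented inside the kernel of the shared design.

**Example 1.** Let $k=1$ and $T\gg n$. Half of the tasks have the same unit vector $\beta_t=v$, and the others have $\beta_t=0$. The noise has one common factor, $\Omega=I+\varrho\mathbf 1\mathbf 1^\top$, whose loading vector the learner does not know.

Every least-squares estimate of a $\beta_t$ now contains the same error vector, of size about $\sqrt{\varrho d/n}$. Averaging over tasks does not remove it. Nevertheless, the optimal error in the sense of Section 2 is of order

$$
\sqrt{\frac d{nT}\Big(1+\min\Big\{\varrho T,\ \frac1{n\varrho}\Big\}\Big)} .\tag{3}
$$

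Strong correlation, $\varrho\ge1/n$, costs nothing. The worst value is $\varrho\asymp(nT)^{-1/2}$, where the error is $d^{1/2}n^{-3/4}T^{-1/4}$. Beyond that value, more noise makes the problem easier.

### 1.2 Our Contribution

**• A multitask lemma for dependent tasks.** We use the labels alone to find combinations of the $n$ samples in which the features $z$ nearly cancel. The same combinations of the inputs are nearly orthogonal to $\mathcal V$. Theorem 3.1 turns this into an error bound that can be computed from the data. It assumes nothing beyond (2).

**• The rate for every dependence structure.** Let $\tau_n$ solve $\operatorname{tr}\,\Omega^2(\Omega+\tau I)^{-2}=n$, with $\tau_n=0$ if there is no positive solution. Let $\gamma_n$ be the root mean squared error, in the worst direction, of the population ridge regression of $z$ on $y$ with penalty $\tau_n$. Below the single-task rate, the optimal error is

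$$
\gamma_n\sqrt{d/n},
$$

up to universal constants in the error and in $n$ (Corollary 3.5). The estimator is told nothing about $A$, $\Omega$ or $k$. The lower bound holds for a learner who is told $(A,\Omega)$ up to a rotation of task space.

**• A new minimax rate under latent factors.** If the noise may contain between one and $d$ latent factors of unknown strength, then (1) acquires a third term (Theorem 3.6). This result covers all signal strengths. Equivalently, $T$ in the first term of (1) is replaced by $\min\{T,\sqrt{nT}\}$.

| Noise | Rate | Optimality status |
|---|---|---|
| Arbitrary $\Omega$ | $\gamma_n\sqrt{d/n}$ | Optimal at every $(A,\Omega)$, below $\sqrt{d/n}$ |
| $\Omega\preceq I$ | $\mathcal R_\star$ | Minimax; agrees with the independent case |
| $1$ to $d$ latent factors | $\mathcal R_\star+\big(d^2/(n^3T\lambda^2)\big)^{1/4}$ | Minimax for every $\lambda$ |
| Eigenvalues $Tj^{-\alpha}$, evenly spread signal | $\sqrt{d/(Tn^{\alpha})}+\sqrt{d/n^{2\alpha+1}}$ | Optimal at that instance |

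*Table 1. Principal results. The conditions are stated in Section 3.*

### 1.3 Other Related Work

**Shared representations.** Rates for independent tasks were obtained by Tripuraneni et al. (2021), Niu et al. (2024), Ding et al. (2026) and Cai et al. (2026). Zhang et al. (2024) allow dependence within a task but keep different tasks independent.

**Reduced-rank regression and canonical correlation.** Our linear model is the reduced-rank regression of Anderson (1951). When $n\gtrsim T$, it is solved by canonical correlation analysis, for which Cai and Zhang (2018) and Ma and Li (2020) give sharp rates. That regime is the case $\tau_n=0$ of our formula. We know of no earlier characterization for $T\gg n$ and general $\Omega$. Regressing inputs on labels goes back to Li (1991).

**Latent factors.** Wang et al. (2017) and Bing et al. (2022) adjust multiresponse regressions for factors strong enough to be estimated. Armstrong et al. (2022) study the damage done by weak factors to a common slope in panel data. The critical correlation in Example 1 lies at the spectral detection threshold of Baik et al. (2005).

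**Tools.** The equation defining $\tau_n$ appears in the theory of negatively penalized ridge regression (Patil et al., 2024; see also Tsigler and Bartlett, 2023). The cross-data matrix in our estimator is due to Yata and Aoshima (2010). Lemma A.1 is a truncation argument in the style of Koltchinskii and Mendelson (2015). The lower bound uses the integration by parts of Malliavin calculus (Nualart, 2006).

### 1.4 Organization and Notation

Section 2 defines the geometry, and Section 3 states the results. Sections 4 and 5 prove the upper and lower bounds. Section 6 treats the instantiations, and Section 7 discusses limitations. Two auxiliary lemmas are in the appendix.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, and $\Pi_B$ for the projector onto the column space of $B$. The matrices $X,Y,Z$ have rows $x_i^\top,y_i^\top,z_i^\top$. Constants are universal unless stated otherwise.

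We use the following standard fact (Davidson and Szarek, 2001). If $G$ is a standard Gaussian $a\times b$ matrix, then each of the bounds $\|G\|\le\sqrt a+\sqrt b+\sqrt{2t}$ and, for $a\ge b$, $\sigma_{\min}(G)\ge\sqrt a-\sqrt b-\sqrt{2t}$ fails with probability at most $e^{-t}$.

## 2 Preliminaries

Write $\Sigma=\mathbb E[yy^\top]=AA^\top+\Omega$. For a positive semidefinite $B$ and $\tau>0$, let $\mathrm{df}_B(\tau)=\operatorname{tr}\,B^2(B+\tau I)^{-2}$.

**Definition 2.1 (Resolution and feature error).** For $\tau>0$, let $\Gamma(\tau)$ be the $k\times k$ second-moment matrix of the ridge residual

$$
z-A^\top(\Sigma+\tau I)^{-1}y ,
$$

and let $\Gamma(0)$ be its limit as $\tau\downarrow0$. For $m>0$, the *resolution* and the *feature error* are

$$
\tau_m=\inf\{\tau>0:\mathrm{df}_\Omega(\tau)\le m\},\qquad \gamma_m=\|\Gamma(\tau_m)\|^{1/2}.
$$

The proofs use the matrices

$$
L=[A,\ \Omega^{1/2}],\qquad S=L^\top L,\qquad J=\binom{I_k}{0}\in\mathbb R^{(k+T)\times k},\qquad P_\tau=\tau(S+\tau I)^{-1},
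$$

with $P_0$ the projector onto $\ker S$. If $h\sim N(0,I_{k+T})$, then $(J^\top h,Lh)$ has the same second moments as $(z,y)$. In the Gaussian linear model it has the same law.

**Proposition 2.2 (Properties of the geometry).**

1. $\Gamma(\tau)=J^\top P_\tau^2J$. Hence $\Gamma$ is continuous and nondecreasing on $[0,\infty)$, $\Gamma\preceq I$, and $\gamma_m$ is nonincreasing in $m$.
2. For $\tau>0$, put $M=A^\top(\Omega+\tau I)^{-1}A$ and $N=A^\top\Omega(\Omega+\tau I)^{-2}A$. Then
$$
\Gamma(\tau)=(I+M)^{-1}(I+N)(I+M)^{-1}\preceq(I+M)^{-1}.\tag{4}
$$
3. $\mathrm{df}_\Omega\le \mathrm{df}_S=\mathrm{df}_\Sigma\le\mathrm{df}_\Omega+k$.

*Proof.* Since $LL^\top=\Sigma$ and $LJ=A$, we have $P_\tau J=J-L^\top(\Sigma+\tau I)^{-1}A$. This gives part 1. By Woodbury's identity, the ridge residual equals $(I+M)^{-1}\{z-A^\top(\Omega+\tau I)^{-1}\xi\}$. Part 2 follows from $\mathbb E[\xi z^\top]=0$ and $N\preceq M$. Part 3 follows from the interlacing $\lambda_{j+k}(\Sigma)\le\lambda_j(\Omega)\le\lambda_j(\Sigma)$. ∎

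For a set $\mathcal C$ of pairs $(A,\Omega)$, the *minimax error* from $n$ samples is

$$
\mathfrak R_n(\mathcal C)=\inf\Big\{\varepsilon:\ \inf_{\widehat{\mathcal V}}\ \sup_{V,\ (A,\Omega)\in\mathcal C}\ \mathbb P_{V,A,\Omega}\big(\sin_\Theta(\widehat{\mathcal V},\mathcal V)>\varepsilon\big)\le\tfrac1{10}\Big\}.
$$

The difficulty of a single instance, $\mathfrak R_n(A,\Omega)$, is the minimax error over its orbit $\{(OA,O\Omega O^\top):O\in\mathrm O(T)\}$. On an orbit, the task spectrum, the noise spectrum and the alignment of signal with noise are all known. Only their common orientation in task space is not. An estimator that is unchanged by $Y\mapsto YO^\top$, such as spectral aggregation of least-squares estimates, has the same risk at every point of the orbit.

## 3 Overview of Main Results

### 3.1 A Multitask Lemma for Dependent Tasks

**Setting.** Let $Q\in\mathbb R^{n\times p}$ have orthonormal columns and be a function of $Y$ alone. Put $D=Q^\top X/\sqrt p$, with singular values $\hat s_1\le\dots\le\hat s_d$ in increasing order.

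**Estimator.** Let $\hat k=\#\{j:\hat s_j\le1/2\}$. Let $\widehat{\mathcal V}$ be the span of the corresponding right singular vectors of $D$. We set $\hat s_0=0$.

**Theorem 3.1 (Dependent multitask lemma).** Assume (2). Let $t\ge1$ and $p\ge256(d+t)$. With probability at least $1-2e^{-t}$, we have $\hat k\le k$ and

$$
\|\Pi_{\mathcal V^\perp}\Pi_{\widehat{\mathcal V}}\|\le4\,\hat s_{\hat k}\sqrt{\frac{d+t}p}.
$$

On the same event, if $\|Q^\top Z\|\le\sqrt p/2$, then $\hat k=k$ and

$$
\sin_\Theta(\widehat{\mathcal V},\mathcal V)\le4\,\frac{\|Q^\top Z\|}{\sqrt p}\sqrt{\frac{d+t}p}.
$$

The first bound is observable, so it certifies the reported directions whatever the links and the dependence are. The second bound reduces estimation to the choice of $Q$.

### 3.2 The Rate for Every Dependence Structure

**Estimator.** Discard at most three samples so that $n=4p$. Split the data into halves $(X_1,Y_1)$ and $(X_2,Y_2)$, and form the $2p\times2p$ matrix

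$$
K=Y_1Y_2^\top .
$$

Let the columns of $Q$ be the left singular vectors of $K$ for its $p$ smallest singular values. Apply the construction of Section 3.1 to $D=Q^\top X_1/\sqrt p$.

**Condition 3.2 (Bounded kurtosis).** Every linear form $\ell$ in $(z,y)$ satisfies $\mathbb E\ell^4\le\kappa(\mathbb E\ell^2)^2$.

The Gaussian linear model satisfies this with $\kappa=3$.

**Theorem 3.3 (Upper bound).** Assume (2) and Condition 3.2. There are constants $c_0,C_0>0$, depending only on $\kappa$, such that the following hold whenever $n\ge C_0d$ and $\gamma_{c_0n}\le c_0$.

(a) In the Gaussian linear model, for $1\le t\le c_0n$, with probability at least $1-3e^{-t}$,
$$
\hat k=k\qquad\text{and}\qquad\sin_\Theta(\widehat{\mathcal V},\mathcal V)\le C_0\,\gamma_{c_0n}\sqrt{\frac{d+t}n}.
$$

(b) In general, if also $n\ge k^2$, then with probability at least $19/20$ we have $\hat k=k$ and $\sin_\Theta(\widehat{\mathcal V},\mathcal V)\le C_0\gamma_{c_0n}\sqrt{d/n}$.

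**Theorem 3.4 (Lower bound at every instance).** There are universal constants $c_1,C_1>0$ with the following property. Let $1\le k\le d/2$ and $n\ge d$, and let $(A,\Omega)$ be arbitrary. Let $O$ be uniform on $\mathrm O(T)$. For every estimator, possibly randomized, there is a $V$ such that

$$
\sin_\Theta(\widehat{\mathcal V},\mathcal V)\ge c_1\,\gamma_{C_1n}\sqrt{d/n}
$$

with probability at least $1/7$ over $O$ and $n$ samples from $\mathbb P_{V,OA,O\Omega O^\top}$.

**Corollary 3.5 (Instance-optimal rate).** For $1\le k\le d/2$, $n\ge C_0d$, every $T$ and every $(A,\Omega)$,

$$
c\,\gamma_{C_1n}\sqrt{\frac dn}\ \le\ \mathfrak R_n(A,\Omega)\wedge\sqrt{\frac dn}\ \le\ C\,\gamma_{c_0n}\sqrt{\frac dn}.
$$

*Proof.* Use Theorem 3.4 and Theorem 3.3(a) with $t=5$. If $\gamma_{c_0n}>c_0$, the right inequality holds with $C=1/c_0$. ∎

The two sides are the same function of the sample size, evaluated at two constant multiples of $n$. Since $\Gamma(\tau')\preceq(\tau'/\tau)^2\Gamma(\tau)$ for $\tau'\ge\tau>0$, they also agree at the same $n$ whenever $\tau_{c_0n}\lesssim\tau_{C_1n}$.

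### 3.3 Instantiations

#### 3.3.1 Latent Factors

We consider approximate factor models in the sense of Chamberlain and Rothschild (1983). Let $\mathcal F(\lambda,r)$ consist of the pairs $(A,\Omega)$ for which some $\Phi\in\mathbb R^{T\times r}$ satisfies

$$
\Omega\preceq I+\Phi\Phi^\top,\qquad \frac1TA^\top(I-\Pi_\Phi)A\succeq\lambda I_k .
$$

The factors may have any strength. The parameter $\lambda$ measures the task diversity that remains after the loadings are projected out.

**Theorem 3.6 (Minimax rate under latent factors).** Let $1\le k\le d/2$, $T>k$ and $n\ge Cd$. For every $\lambda>0$ and $1\le r\le d$,

$$
\mathfrak R_n(\mathcal F(\lambda,r))\asymp\left[\sqrt{\frac d{nT\lambda}}+\sqrt{\frac d{n^2T\lambda^2}}+\Big(\frac{d^2}{n^3T\lambda^2}\Big)^{1/4}\right]\wedge1 .
$$

For $r=0$ the third term is absent.

The third term is the largest exactly when $T\ge n$ and $\lambda\ge(nT)^{-1/2}$. For fixed $n$ and $\lambda$, it therefore governs the error once there are enough tasks.

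#### 3.3.2 Explicit Instances

**Corollary 3.7.** Let $k=1$, $d\ge2$, $n\ge Cd$ and $T\ge Cn$.

(a) In Example 1, $\mathfrak R_n(A,\Omega)$ has order (3) for every $\varrho\ge0$.

(b) Let $\Omega$ have eigenvalues $Tj^{-\alpha}$, $j\le T$, with $\alpha>1$. Suppose $A$ has coordinates $\pm1$ in an eigenbasis of $\Omega$. Then, with all constants depending on $\alpha$,
$$
\mathfrak R_n(A,\Omega)\asymp\sqrt{\frac d{Tn^\alpha}}+\sqrt{\frac d{n^{2\alpha+1}}}.
$$

In (b), the average signal and the average noise variance per task are both of order one. Dependence first improves on $\sqrt{d/(nT)}$ by a power of $n$. Beyond $T\asymp n^{\alpha+1}$, further tasks do not help at all.

#### 3.3.3 Nonlinear Links

In a nonlinear model, $\xi$ contains the nonlinear parts of the regression functions. Because the inputs are shared, these parts are correlated across tasks even when the label noise is not. Theorem 3.3(b) handles both sources of dependence without knowledge of the links.

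For example, let each task be an unknown polynomial in $z$ of degree at most $q$, observed with independent Gaussian noise of arbitrary covariance across tasks. Gaussian hypercontractivity gives Condition 3.2 with $\kappa=9^q$, and the nonlinear parts add a matrix of rank at most $\binom{k+q}{q}$ to $\Omega$. The theorem also applies to any feature map of $y$ that satisfies Condition 3.2.

In the other direction, our lower bounds remain valid when only a function of the labels is observed. This includes multivariate probit classification.

## 4 Analysis of the Upper Bound

### 4.1 Proof of Theorem 3.1

Let $V_\perp$ be an orthonormal basis of $\mathcal V^\perp$, and put

$$
D_1=DV=Q^\top Z/\sqrt p,\qquad D_2=DV_\perp .
$$

By (2), $XV_\perp$ is independent of $(Y,Z)$. Hence $D_2$ has i.i.d. $N(0,1/p)$ entries and is independent of $D_1$. Let $\delta=2\sqrt{(d+t)/p}\le1/8$. Since $\Pi_{D_1}$ has rank at most $k$, with probability at least $1-2e^{-t}$,

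$$
\sigma_{\min}(D_2)\ge1-\delta,\qquad\|\Pi_{D_1}D_2\|\le\delta .
$$

We work on this event. The Courant–Fischer theorem gives $\hat s_{k+1}\ge1-\delta>1/2$ and $\hat s_k\le\|D_1\|$. So $\hat k\le k$, with equality if $\|D_1\|\le1/2$.

Suppose $\hat k\ge1$. Let $U$ collect the $\hat k$ singular vectors, and write $U_1=V^\top U$, $U_2=V_\perp^\top U$ and $s=\hat s_{\hat k}$. Then $D^\top DU=U\Lambda$ with $\|\Lambda\|=s^2$. Multiplying by $V_\perp^\top$ gives

$$
D_2^\top D_2U_2=U_2\Lambda-D_2^\top D_1U_1 .
$$

Moreover, $D_1U_1=\Pi_{D_1}(DU-D_2U_2)$ has norm at most $s+\delta\|U_2\|$. Therefore

$$
(1-\delta)^2\|U_2\|\le s^2\|U_2\|+\delta\,(s+\delta\|U_2\|).
$$

As $1-2\delta-s^2\ge1/2$, we obtain $\|U_2\|\le2\delta s$. Both claims follow. ∎

### 4.2 Proof of Theorem 3.3

The matrix $Q$, padded with zero rows for the second half, is a function of $Y$. By Theorem 3.1 it suffices to bound $\|Q^\top Z_1\|$, where $Z_1=X_1V$.

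Fix any $\tau>\tau_{c_0n}$ and put $\gamma^2=\|\Gamma(\tau)\|$. The estimator does not depend on $\tau$. By Proposition 2.2, for $c_0$ small and $C_0$ large,

$$
\mathrm{df}_S(\tau)\le c_0n+k\le \frac{p}{512\kappa}.\tag{5}
$$

Let $\eta=\|Q^\top K\|$, which is the $(p+1)$th largest singular value of $K$. For every $\Psi\in\mathbb R^{2p\times k}$,

$$
\|Q^\top Z_1\|\le\|Z_1-K\Psi\|+\eta\|\Psi\|.\tag{6}
$$

**The median singular value.** Let $s_j$ be the eigenvalues of $\Sigma$, and let $\Pi$ project onto the eigenvectors with $s_j>\tau$. By (5),

$$
\operatorname{rank}\Pi\le4\,\mathrm{df}_S(\tau)\le p/2,\qquad\sum_{s_j\le\tau}s_j^2\le4\tau^2\mathrm{df}_S(\tau)\le p\tau^2/2 .
$$

Put $E=Y_1(I-\Pi)Y_2^\top$. The matrix $K-E$ has rank at most $p/2$, so $\eta\le\|E\|$ and $(p/2)\eta^2\le\|E\|_{\mathrm F}^2$. Each entry of $E$ involves two independent samples, and hence has second moment $\sum_{s_j\le\tau}s_j^2$. Thus

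$$
\mathbb E\eta^2\le4p^2\tau^2 .\tag{7}
$$

In the Gaussian case, for unit vectors $u,u'$, the variable $u^\top Eu'$ is distributed as $\sum_{s_j\le\tau}s_jg_jg_j'$ with independent standard normal $g_j,g_j'$. Bernstein's inequality and two $1/4$-nets give $\eta\le Cp\tau$ with probability at least $1-e^{-p}$.

**An approximate solution of $K\Psi=Z_1$.** Let $F=Y_2L$. Its rows are i.i.d. with second moment $L^\top\Sigma L=S^2$. The vector $\phi=(S^2+\tau^2I)^{-1/2}L^\top y$ satisfies $\mathbb E\phi\phi^\top\preceq I$ and $\mathbb E\|\phi\|^2\le2\,\mathrm{df}_S(\tau)$. By Condition 3.2, (5) and Lemma A.1, the event $\mathcal E$ on which

$$
\frac{F^\top F}{2p}+\tau^2I\succeq\frac12(S^2+\tau^2I)\succeq\frac14(S+\tau I)^2
$$

has probability at least $1-e^{-p/(64\kappa^2)}$.

Set $\mu=2p\tau^2$ and $\Psi=F(F^\top F+\mu I)^{-1}J$. On $\mathcal E$,

$$
(J-F^\top\Psi)^\top(J-F^\top\Psi)+\mu\Psi^\top\Psi=\mu J^\top(F^\top F+\mu I)^{-1}J\preceq4\Gamma(\tau).\tag{8}
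$$

In particular, $\|\Psi\|^2\le2\gamma^2/(p\tau^2)$.

Both $\Psi$ and $\mathcal E$ depend only on $Y_2$. Given $Y_2$, the rows $e_i=z_i-\Psi^\top Y_2y_i$ of $Z_1-K\Psi$ are i.i.d. Their second moment is the first term of (8), so on $\mathcal E$ it is at most $4\gamma^2I_k$.

In the Gaussian case, this gives $\|Z_1-K\Psi\|\le C\gamma\sqrt p$ with conditional probability at least $1-e^{-p}$. In general, Condition 3.2 and Minkowski's inequality give $\mathbb E[\|e_i\|^4\mid Y_2]\le\kappa(4k\gamma^2)^2$. Bounding the fluctuation of $\sum_ie_ie_i^\top$ in Frobenius norm, we get for $n\ge k^2$

$$
\mathbb E\big[\|Z_1-K\Psi\|^2\mid Y_2\big]\le8p\gamma^2+4k\gamma^2\sqrt{2p\kappa}\le C\sqrt\kappa\,p\gamma^2\qquad\text{on }\mathcal E.\tag{9}
$$

**Resulting bound.** In the Gaussian case, (6) gives $\|Q^\top Z_1\|\le C\gamma\sqrt p$ with probability at least $1-3e^{-cp}$. In general, (6), (7) and (9) give

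$$
\mathbb E\big[\|Q^\top Z_1\|^2\mathbf 1_{\mathcal E}\big]\le C\sqrt\kappa\,p\gamma^2 .
$$

By Markov's inequality, the same bound then holds with probability at least $0.96$, with a constant depending on $\kappa$.

Let $\tau\downarrow\tau_{c_0n}$, so that $\gamma\downarrow\gamma_{c_0n}\le c_0$. For $c_0$ small, the bound on $\|Q^\top Z_1\|$ is at most $\sqrt p/2$. Theorem 3.1 now gives (a), and with $t=6$ it gives (b). ∎

## 5 Analysis of the Lower Bound

After a uniform rotation of task space, the labels are informative only through their Gram matrix. We move a feature by changing the latent Gaussian variables behind it, which also changes the Gram matrix. We then cancel that second change using the many noise directions that $n$ samples cannot resolve. The total cost of the two moves is proportional to $1/\gamma$.

### 5.1 Perturbing One Feature

Put $\tau=\tau_{C_1n}$ and $\gamma=\gamma_{C_1n}$. We may assume $\gamma>0$. After a change of basis in $\mathbb R^k$, we may also assume $\Gamma(\tau)e_k=\gamma^2e_k$, where $e_1,e_2,\dots$ now denote coordinate vectors.

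Let $H\in\mathbb R^{n\times(k+T)}$ and $w\in\mathbb R^n$ be independent and standard Gaussian. Set

$$
Z=HJ,\qquad Y=HL^\top,\qquad G=YY^\top=HSH^\top,\qquad \Xi=(G,Z,w).
$$

Write $\mathsf z=Ze_k$. Let $\mathsf R_\theta$ rotate the pair $(\mathsf z,w)$ by the angle $\theta$, leaving $G$ and the other columns of $Z$ unchanged.

**Proposition 5.1.** If $C_1$ is a sufficiently large universal constant, then

$$
\mathrm{TV}(\Xi,\mathsf R_\theta\Xi)\le C|\theta|\sqrt n/\gamma .
$$

*Proof.* It suffices to show that every smooth compactly supported $\varphi$ with $|\varphi|\le1$ satisfies

$$
\big|\mathbb E\big[\mathsf z^\top\nabla_w\varphi(\Xi)-w^\top\nabla_{\mathsf z}\varphi(\Xi)\big]\big|\le C\sqrt n/\gamma .\tag{10}
$$

Indeed, applying (10) to $\varphi\circ\mathsf R_\theta$ bounds $\frac{d}{d\theta}\mathbb E\varphi(\mathsf R_\theta\Xi)$ for every $\theta$.

Integration by parts in $w$ shows that the first term of (10) equals $\mathbb E[\varphi(\Xi)\,\mathsf z^\top w]$. Its absolute value is at most $\sqrt n\le\sqrt n/\gamma$. It remains to treat the second term.

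**Step 1: moving the feature.** Let $a=\gamma^{-2}P_\tau^2Je_k$. By Proposition 2.2, $\|P_\tau Je_k\|=\gamma$. Since $\|P_\tau\|\le1$ and $\|SP_\tau\|\le\tau$,

$$
J^\top a=e_k,\qquad\|a\|\le1/\gamma,\qquad\|Sa\|\le\tau/\gamma .
$$

Move $H$ in the direction $wa^\top$. Then $\mathsf z$ moves with velocity $w$, the other columns of $Z$ stay fixed, and $G$ moves with velocity

$$
\Delta=w(HSa)^\top+(HSa)w^\top .
$$

Write $\partial_G\varphi[\Delta]$ for the derivative of $\varphi$ in its first argument along $\Delta$. Integration by parts in $H$ gives

$$
\mathbb E\big[w^\top\nabla_{\mathsf z}\varphi\big]+\mathbb E\,\partial_G\varphi[\Delta]=\mathbb E\big[\varphi\,w^\top Ha\big].
$$

The right side has absolute value at most $\sqrt n\|a\|\le\sqrt n/\gamma$. So (10) follows once we show that

$$
|\mathbb E\,\partial_G\varphi[\Delta]|\le C\sqrt n/\gamma .\tag{11}
$$

If $\tau=0$, then $\Delta=0$ and we are done. Assume $\tau>0$, so that $\mathrm{df}_S(\tau)\ge\mathrm{df}_\Omega(\tau)=C_1n$.

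**Step 2: moving only the Gram matrix.** Let $R=SP_\tau$. Let $\Pi$ project onto the orthogonal complement of the $k+1$ columns of $P_\tau[J,\ Sa]$. Define

$$
B=HR\Pi,\qquad W=BB^\top,\qquad\Theta=\|R\Pi\|_{\mathrm F}^2 .
$$

We have $\|R\|\le\tau$ and $\operatorname{tr}R^2=\tau^2\mathrm{df}_S(\tau)$. As $k+1\le2n$, it follows that $\Theta\ge(C_1-2)n\tau^2$. Lemma A.2, applied to $B/\tau$, gives

$$
\mathbb E\|W^{-1}\|^2\le C\Theta^{-2}.\tag{12}
$$

For $\epsilon>0$, put $W_\epsilon=W+\epsilon I$ and consider the vector field

$$
\zeta=\tfrac12\,\Delta\,W_\epsilon^{-1}B\,P_\tau\in\mathbb R^{n\times(k+T)} .
$$

Because $B=B\Pi$, we have $\zeta J=0$ and $\zeta Sa=0$. Thus moving $H$ along $\zeta$ changes neither $Z$ nor $\Delta$. Also $BP_\tau SH^\top=B\Pi RH^\top=W$, so $G$ moves with velocity

$$
\Delta_\epsilon=\tfrac12\big(\Delta W_\epsilon^{-1}W+WW_\epsilon^{-1}\Delta\big).
$$

We have $\|\Delta_\epsilon\|_{\mathrm F}\le\|\Delta\|_{\mathrm F}$, and $\Delta_\epsilon\to\Delta$ almost surely as $\epsilon\to0$.

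**Step 3: the cost of this move.** We use the Gaussian divergence inequality (Nualart, 2006, Proposition 1.3.1). For a standard Gaussian vector, a smooth function $f$ with $|f|\le1$ and a smooth field $\zeta$, both with polynomially bounded derivatives,

$$
|\mathbb E\langle\nabla f,\zeta\rangle|\le\big(\mathbb E\|\zeta\|^2+\mathbb E\|\nabla\zeta\|_{\mathrm{HS}}^2\big)^{1/2}.\tag{13}
$$

Condition on $w$, $HJ$ and $HSa$. This fixes $\Delta$. The remaining part of $H$ is standard Gaussian on the space of matrices that annihilate $J$ and $Sa$, and $\zeta$ takes values in that space. So (13) applies conditionally.

Since $\|W_\epsilon^{-1}B\|^2\le\|W^{-1}\|$, we have $\|\zeta\|_{\mathrm F}^2\le\|\Delta\|_{\mathrm F}^2\|W^{-1}\|$.

For a perturbation $\dot H$, put $\dot B=\dot HR\Pi$. The derivative of $W_\epsilon^{-1}B$ is

$$
W_\epsilon^{-1}\dot B\,(I-B^\top W_\epsilon^{-1}B)-W_\epsilon^{-1}B\,\dot B^\top\,W_\epsilon^{-1}B .
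$$

The maps $\dot H\mapsto U\dot HU'$ and $\dot H\mapsto U\dot H^\top U'$ have Hilbert–Schmidt norm $\|U\|_{\mathrm F}\|U'\|_{\mathrm F}$, and restriction to a subspace cannot increase it. Moreover, $\|I-B^\top W_\epsilon^{-1}B\|\le1$ and $\|W_\epsilon^{-1}B\|_{\mathrm F}^2\le n\|W^{-1}\|$. Hence

$$
\|\nabla\zeta\|_{\mathrm{HS}}\le\tfrac12\|\Delta\|_{\mathrm F}\|W^{-1}\|\big(\sqrt\Theta+\tau\sqrt n\big)\le\|\Delta\|_{\mathrm F}\|W^{-1}\|\sqrt\Theta .
$$

Apply (13) to $f=\varphi(\Xi)$ and remove the conditioning by Cauchy–Schwarz. Using (12) and $\mathbb E\|\Delta\|_{\mathrm F}^2\le4n^2\|Sa\|^2$, we obtain

$$
|\mathbb E\,\partial_G\varphi[\Delta_\epsilon]|\le\big(\mathbb E\|\Delta\|_{\mathrm F}^2\big)^{1/2}\big(\mathbb E\|W^{-1}\|+\Theta\,\mathbb E\|W^{-1}\|^2\big)^{1/2}\le\frac{Cn\tau}{\gamma\sqrt\Theta}\le\frac{C\sqrt n}\gamma .
$$

Dominated convergence as $\epsilon\to0$ proves (11). ∎

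### 5.2 Proof of Theorem 3.4

If $(X,Y)$ is a sample from $\mathbb P_{V,A,\Omega}$, then $(X,YO^\top)$ is a sample from $\mathbb P_{V,OA,O\Omega O^\top}$. For uniform $O$, the conditional law of $YO^\top$ given $(X,Y)$ depends only on $G=YY^\top$. It therefore suffices to prove the bound when $(X,G)$ is observed.

Let $q=d-k\ge d/2$ and $b=c\gamma/\sqrt n$, with $c\le1/2$. Then $qb^2\le1/4$. For $\sigma\in\{\pm1\}^q$, put

$$
v_\sigma=\sqrt{1-qb^2}\;e_k+b\sum_{j=1}^q\sigma_je_{k+j},\qquad V_\sigma=[e_1,\dots,e_{k-1},v_\sigma].
$$

Let $\sigma$ and $\sigma'$ differ in one coordinate. The angle $\theta$ between $v_\sigma$ and $v_{\sigma'}$ is at most $\pi b$. Let $v^\perp$ be a unit vector in their plane that is orthogonal to $v_\sigma$. The triple $(G,XV_\sigma,Xv^\perp)$ has the law of $\Xi$ under $V_\sigma$, and the law of $\mathsf R_{\pm\theta}\Xi$ under $V_{\sigma'}$. Under both hypotheses, the remaining coordinates of $X$ are standard Gaussian and independent of this triple. By Proposition 5.1, the two laws of $(X,G)$ are within total variation $1/2$ when $c$ is small.

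Given $\widehat{\mathcal V}$, let $\hat\sigma$ index the nearest candidate subspace. Let $\ell$ be the Hamming distance from $\hat\sigma$ to the true $\sigma$, which we draw uniformly. Each coordinate is misjudged with probability at least $1/4$; this is Assouad's argument. Hence $\mathbb E\ell\ge q/4$. As $\ell\le q$, we get $\mathbb P(\ell\ge q/8)\ge1/7$.

Candidates at Hamming distance $\ell$ have $\langle v_\sigma,v_{\hat\sigma}\rangle=1-2\ell b^2\ge0$, so their subspaces are at distance at least $b\sqrt{2\ell}$. By the triangle inequality, the loss of $\widehat{\mathcal V}$ is at least half of that. It is therefore at least $b\sqrt q/4$ with probability at least $1/7$. Some fixed $\sigma$ does at least as badly as the average. ∎

## 6 Instantiations of the General Rate

### 6.1 Trading Samples for Signal

Theorem 3.3 requires a small feature error. The following lemma reaches weaker signals by concentrating them in fewer samples.

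**Lemma 6.1 (Change of design).** Let $X\in\mathbb R^{n\times d}$ be fixed with $\sigma_{\min}(X)\ge s>0$. Let $Y=XVA^\top+E$, where the rows of $E$ are i.i.d. $N(0,\Omega)$. Let $d\le m\le n-d$ and $\alpha=s/(3\sqrt m)$. Without knowing $(V,A,\Omega)$, one can compute from $(X,Y)$ a sample whose law is within total variation $e^{-m/2}$ of $m$ draws from $\mathbb P_{V,\alpha A,\Omega}$.

*Proof.* Draw a standard Gaussian $X'\in\mathbb R^{m\times d}$. With probability at least $1-e^{-m/2}$, we have $\|X'\|\le3\sqrt m$. In that case $B=\alpha X'(X^\top X)^{-1}X^\top$ has norm at most one.

Choose $U\in\mathbb R^{m\times n}$ with orthonormal rows and $UX=0$. Put $P=B+(I-BB^\top)^{1/2}U$. Then $PP^\top=I$ and $PX=\alpha X'$. Hence $PY=X'V(\alpha A)^\top+PE$, and given $X'$ the rows of $PE$ are i.i.d. $N(0,\Omega)$. Output $(X',PY)$. ∎

**Remark 6.2 (Other designs).** By this lemma, the upper bounds in Theorem 3.6 hold for any fixed design with $X^\top X\succeq cnI$. The same $X'$ can also be used for several independent studies, each with its own design. This includes the linear model of Cai et al. (2026) with Gaussian noise, where every task is its own study.

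### 6.2 Proof of Theorem 3.6

**Upper bound.** Let $C_2d\le m\le n/2$, with $C_2$ large. Apply Lemma 6.1 with $s=\sqrt n/2$. Up to an event of probability $0.01$, we obtain $m$ samples with signal $\alpha A$, where $\alpha^2=n/(36m)$.

For a pair in $\mathcal F(\lambda,r)$, at most $r$ eigenvalues of $\Omega$ exceed one. So $\mathrm{df}_\Omega(\tau)\le r+T/\tau^2$. Since $r\le d\le c_0m/2$, we have $\tau_{c_0m}\le\tau:=\sqrt{2T/(c_0m)}$. The matrix $M$ of the pair $(\alpha A,\Omega)$ at this $\tau$ satisfies

$$
M\succeq\alpha^2A^\top\big((1+\tau)I+\Phi\Phi^\top\big)^{-1}A\succeq\frac{\alpha^2T\lambda}{1+\tau}I .
$$

By (4) and monotonicity, the feature error of that pair obeys

$$
\gamma_{c_0m}^2\le C\,\frac{m+\sqrt{Tm}}{nT\lambda}.\tag{14}
$$

Take $m=\lfloor c_2\min\{n,\ nT\lambda,\ n^2T\lambda^2\}\rfloor$, with $c_2\le1/2$ so small that (14) is at most $c_0^2$. If $m<C_2d$, then $n\ge Cd$ forces $\mathcal R_\star\gtrsim1$, and there is nothing to prove. Otherwise Theorem 3.3(a), with $t=5$, bounds the squared error by

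$$
C\min\Big\{\frac dm,\ \ \frac d{nT\lambda}\Big(1+\sqrt{\frac Tm}\Big)\Big\}.
$$

If the minimum defining $m$ is $n$, the second expression gives the first and third terms of the rate. Otherwise the first expression is at most $C\mathcal R_\star^2$.

If $r=0$, then $N\preceq M/(1+\tau)$. Take $m=\lceil C_2d\rceil$. Then (4) gives

$$
\gamma_{c_0m}^2\le\frac1{\alpha^2T\lambda}+\frac{(1+\tau)^2}{(\alpha^2T\lambda)^2},
$$

which is at most $C\mathcal R_\star^2$ whenever $\mathcal R_\star<1$. Theorem 3.3(a) gives error $C\mathcal R_\star$ when $\mathcal R_\star$ is small, and the bound is trivial otherwise.

**Lower bound: the third term.** Put $m=C_1n$ and $s=\sqrt{T/m}$. We may assume $s\ge2$ and $\lambda\sqrt{nT}\ge1$, since otherwise the third term is at most a constant times one of the others. Take

$$
A=\sqrt{2T\lambda}\,[e_1,\dots,e_k],\qquad f=\frac{e_1+e_{k+1}}{\sqrt2},\qquad\Omega=I+sff^\top .
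$$

The orbit of this pair lies in $\mathcal F(\lambda,1)$. Since $\mathrm{df}_\Omega(s-1)>T/s^2=m$, we have $\tau_m\ge s-1$.

At $\tau=s-1$, the matrices $M$ and $N$ are diagonal. With $u=T\lambda/s$, we have $M_{11}\le2u$ and $N_{11}\ge T\lambda(1+s)/(2s)^2\ge u/4$. By (4),

$$
\gamma_m^2\ge\frac{1+u/4}{(1+2u)^2}\ge\frac1{8(1+2u)}\gtrsim\frac1{\lambda\sqrt{nT}} .
$$

Theorem 3.4 gives the third term.

**Lower bound: the first two terms.** These are the terms known from Gaussian matrix denoising (Cai and Zhang, 2018). They also follow from Theorem 3.4. Take $\Omega=I$ and $A=\sqrt{T\lambda}\,[e_1,\dots,e_k]$. Put $m_0=100d$ and $\alpha_0=6\sqrt{n/m_0}$.

Start from $m_0$ samples of $\mathbb P_{V,\alpha_0OA,I}$. Append rows with zero input and $N(0,I)$ labels until there are $n+d$ rows. Lemma 6.1 with $s=\sqrt{m_0}/2$ then produces $n$ samples of $\mathbb P_{V,OA,I}$, up to total variation $0.02$. Since $1/10+0.02<1/7$, Theorem 3.4 at sample size $m_0$ applies to the minimax error.

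Put $b=\alpha_0^2T\lambda$ and $s_0=1+\tau_{C_1m_0}=\max\{1,\sqrt{T/(C_1m_0)}\}$. By (4),

$$
\mathfrak R_n(\mathcal F(\lambda,0))^2\gtrsim\frac{s_0^2+b}{(s_0+b)^2}\ge\frac14\min\Big\{1,\ \frac1b+\frac{s_0^2}{b^2}\Big\}\gtrsim\mathcal R_\star^2 .
$$

The classes $\mathcal F(\lambda,r)$ increase with $r$, so the proof is complete. ∎

**Remark 6.3 (Bounded task vectors).** In both constructions, the uniform rotation gives $\max_t\|\beta_t\|^2\le C\lambda(k+\log T)$ with probability at least $0.99$. The lower bound therefore persists under the constraint $\|\beta_t\|\le1$ when $\lambda\le c/(k+\log T)$.

### 6.3 Proof of Corollary 3.7

Let $m\in[c_0n,C_1n]$ and $\tau=\tau_m$. Since $k=1$, (4) reads $\gamma_m^2=(1+N)/(1+M)^2$.

(a) Put $s=1+\tau$ and $\theta=\varrho T$. We have $T/s^2\le\mathrm{df}_\Omega(\tau)\le1+T/s^2$, so $s\asymp\sqrt{T/n}$. The components of $A$ along $\mathbf 1$ and orthogonal to $\mathbf 1$ both have squared norm $T/4$. Hence

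$$
M=\frac T4\Big(\frac1s+\frac1{s+\theta}\Big)\asymp\frac Ts,\qquad N=\frac T4\Big(\frac1{s^2}+\frac{1+\theta}{(s+\theta)^2}\Big).
$$

This gives $\gamma_m^2\asymp T^{-1}(1+\min\{\theta,s^2/\theta\})$.

(b) For $1\le u\le T$, we have $\mathrm{df}_\Omega(Tu^{-\alpha})=\sum_{j\le T}(1+(j/u)^\alpha)^{-2}\asymp u$. So $\tau\asymp Tn^{-\alpha}$. Splitting the sums at $j=n$ gives

$$
M\asymp\frac T\tau\asymp n^\alpha,\qquad N\asymp\sum_{j\le n}\frac{j^\alpha}T+\frac T{\tau^2}\sum_{n<j\le T}j^{-\alpha}\asymp\frac{n^{\alpha+1}}T .
$$

This gives $\gamma_m^2\asymp n^{1-\alpha}/T+n^{-2\alpha}$.

In both cases $\gamma_{c_0n}\asymp\gamma_{C_1n}$, and $\gamma_{c_0n}\le c_0$ when $C$ is large. Theorems 3.3 and 3.4 complete the proof. ∎

## 7 Discussion

For dependent tasks, neither the task spectrum nor the noise spectrum determines the rate. What determines it is how well the labels reveal the shared features at the resolution $\tau_n$. Noise components far above this resolution can be learned and removed. Components far below it cannot be told apart. A component near it is too weak to remove and strong enough to matter, which produces the $T^{-1/4}$ rate.

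Three limitations remain.

- The instance-wise characterization stops at the single-task rate $\sqrt{d/n}$. This is no restriction when $n\asymp d$. For $n\gg d$ and larger errors, we have matching bounds only over the classes of Theorem 3.6.
- For nonlinear models, Theorem 3.3(b) is optimal given the second moments, because the Gaussian linear model has the same ones. A particular known link may allow a faster rate.
- We do not treat tasks whose inputs overlap only in part and whose noise is correlated across the overlap.

## Appendix A. Auxiliary Technical Results

**Lemma A.1 (Lower isometry).** Let $\phi_1,\dots,\phi_m$ be i.i.d. copies of a vector $\phi$. Suppose that $\mathbb E\langle u,\phi\rangle^4\le\kappa$ for all unit $u$, and that $\mathbb E\|\phi\|^2\le m/(512\kappa)$. Then, with probability at least $1-e^{-m/(128\kappa^2)}$,

$$
\frac1m\sum_{i=1}^m\phi_i\phi_i^\top\succeq\mathbb E\phi\phi^\top-\frac12I .
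$$

*Proof.* Let $\chi(s)=\min\{s^2,2\kappa\}$. Then $0\le s^2-\chi(s)\le s^4/(8\kappa)$, so truncation lowers each mean $\mathbb E\langle u,\phi\rangle^2$ by at most $1/8$. Put

$$
\mathsf D=\sup_{\|u\|=1}\Big\{\mathbb E\chi(\langle u,\phi\rangle)-\frac1m\sum_i\chi(\langle u,\phi_i\rangle)\Big\}.
$$

The function $\chi$ is $2\sqrt{2\kappa}$-Lipschitz and vanishes at zero. Symmetrization and the contraction principle give

$$
\mathbb E\mathsf D\le4\sqrt{2\kappa}\,\sqrt{\mathbb E\|\phi\|^2/m}\le1/4 .
$$

Changing one sample changes $\mathsf D$ by at most $2\kappa/m$. By the bounded differences inequality, $\mathsf D\le3/8$ with the stated probability. Adding the truncation bias proves the claim. ∎

**Lemma A.2 (Inverse moments of a weighted Wishart matrix).** Let $B$ have $n$ i.i.d. $N(0,\Upsilon)$ rows, where $\|\Upsilon\|\le1$ and $\vartheta:=\operatorname{tr}\Upsilon\ge Cn$ for a sufficiently large universal $C$. Then $W=BB^\top$ satisfies $\mathbb E\|W^{-1}\|^2\lesssim\vartheta^{-2}$.

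*Proof.* For a unit vector $u$, the variable $u^\top Wu$ is a weighted sum of independent $\chi_1^2$ variables. The weights are at most one and sum to $\vartheta$. Bernstein's inequality and a $1/4$-net give

$$
\mathbb P\big(\|W-\vartheta I\|>\vartheta/2\big)\le2\cdot9^ne^{-c\vartheta}\le2e^{-c\vartheta/2}.
$$

Next, $(W^{-1})_{ii}=1/\rho_i$, where $\rho_i$ is the squared distance from row $i$ to the span of the other rows. Given those rows, $\rho_i$ has the law of $\sum_j\nu_jg_j^2$, with $g_j$ independent standard normal, $0\le\nu_j\le1$ and $\sum_j\nu_j\ge\vartheta-n\ge\vartheta/2$.

Since $1+2t\nu_j\ge(1+2t)^{\nu_j}$ for $t\ge0$, we have $\mathbb Ee^{-t\rho_i}\le(1+2t)^{-\vartheta/4}$. Therefore

$$
\mathbb E\rho_i^{-4}=\frac16\int_0^\infty t^3\,\mathbb Ee^{-t\rho_i}\,dt\lesssim\vartheta^{-4},
$$

and $\mathbb E\|W^{-1}\|^4\le\mathbb E(\operatorname{tr}W^{-1})^4\lesssim n^4\vartheta^{-4}$. By Cauchy–Schwarz,

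$$
\mathbb E\|W^{-1}\|^2\le4\vartheta^{-2}+Cn^2\vartheta^{-2}e^{-c\vartheta/4}\lesssim\vartheta^{-2}.\qquad∎
$$
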